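\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\cc}{\mathbf c}
\newcommand{\ep}{\varepsilon}
\newcommand{\ou}{\overline u}
\newcommand{\uu}{\underline u}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{$C^{1,1}_{loc}$ optimal pairs for Lorentzian costs at all intermediate times and on the maximal domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

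\begin{abstract}
\noindent
Metsch showed that two intermediate measures of a timelike displacement interpolation admit an optimal dual pair which is $C^{1,1}_{loc}$ on some open sets of full measure, provided the endpoint problem has a dual solution. We obtain such pairs for all intermediate times from one subsolution of the Hamilton--Jacobi equation. It is jointly $C^{1,1}_{loc}$ on an explicit open set, and smooth there wherever its value is not forced. Apart from stationary points of the quadratic cost, this set is the largest possible: outside it, no interpolation of the endpoint potentials is even pointwise Lipschitz. If the optimal coupling has compact support in the chronological relation, we obtain $C^{1,1}_{loc}$ optimal pairs on the whole spacetime without assuming a dual solution. The results hold for the quadratic and the power costs, and $C^{1,1}$ cannot be improved to $C^2$.
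\end{abstract}

\section{Introduction}

Throughout, $(M,g)$ is a smooth globally hyperbolic spacetime with time separation $d$, causal relation $J^+$ and chronological relation $I^+$. We write $\C_x$ for the closed future cone in $T_xM$ and $|v|_g:=\sqrt{|g(v,v)|}$. Fix a complete Riemannian metric $h$ and, using \cite{BS}, a smooth function $\tau$ with
\begin{align}
d_x\tau(v)\geq\max\{|v|_h,2|v|_g\}\quad\text{for } v\in\C_x. \label{steep}
\end{align}
We treat two Lagrangians at once. Both equal $+\infty$ outside the future cones, and on the cones they are
\[
\text{(Q)}\quad L(x,v):=(d_x\tau(v)-|v|_g)^2,\qquad\quad
\text{(P)}\quad L(x,v):=-|v|_g^q,\quad 0<q<1.
\]
The first is the Lagrangian of \cite{M1}, the second that of \cite{McC,M2} up to a constant factor. The Hamiltonian is $H(x,p):=\sup_v(pv-L(x,v))$. For $t>0$ the minimal action $c_t$ is $+\infty$ outside $J^+$, and on $J^+$ it is
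\[
\text{(Q)}\quad c_t(x,y)=\frac{(\tau(y)-\tau(x)-d(x,y))^2}{t},\qquad
\text{(P)}\quad c_t(x,y)=-t^{1-q}d(x,y)^q.
\]
We put $c_0:=\lim_{t\downarrow0}c_t$. A \emph{minimizer} is a maximizing causal geodesic, possibly constant, parametrized so that $L(\gamma,\dot\gamma)$ is constant in case (Q), and affinely in case (P).

Let $C^t(\mu,\nu)$ be the infimum of $\int c_t\,d\pi$ over the couplings of $\mu$ and $\nu$ concentrated on $J^+$. We fix Borel probability measures $\mu_0,\mu_1$ with $C^1(\mu_0,\mu_1)\in\R$, an optimal coupling $\pi$, and a Borel probability measure $\Pi$ on the minimizers $\gamma:[0,1]\to M$ with $(e_0,e_1)_\#\Pi=\pi$, where $e_t(\gamma):=\gamma(t)$. The displacement interpolation is $\mu_t:=(e_t)_\#\Pi$. As usual, $\pi_{s,t}:=(e_s,e_t)_\#\Pi$ is optimal for $c_{t-s}$.

A pair $\varphi,\psi:M\to\overline\R$ is \emph{$c_t$-admissible} if $\psi(y)\leq\varphi(x)+c_t(x,y)$ on $J^+$. It is \emph{calibrated} for a coupling if, moreover, equality holds almost everywhere with finite values. An admissible pair in $L^1(\mu)\times L^1(\nu)$ is \emph{optimal} if $\int\psi\,d\nu-\int\varphi\,d\mu=C^t(\mu,\nu)$. The optimal pairs are thus the integrable pairs which are calibrated for one, and then for every, optimal coupling.

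Our starting point is the main theorem of Metsch \cite[Theorems 1.1 and 1.3]{M1}, which concerns (Q). Assume that $\pi(I^+)=1$ and that $\pi$ has a calibrated (optimal) pair. Then for fixed $0<s<t<1$ there is a calibrated (optimal) pair for $\pi_{s,t}$ whose members are $C^{1,1}_{loc}$ on open sets of full $\mu_s$- and $\mu_t$-measure. In \cite[Theorem 1.4]{M2} he proves the analogue for (P), assuming in addition that one of $\supp\mu_0$, $\supp\mu_1$ is causally compact. In both results the pair is built for the chosen times, and the open sets are small neighbourhoods of the transported points.

To state our results, let $X:=(0,1)\times M$. A $c_1$-admissible pair $(\varphi,\psi)$ has the forward and backward Lax--Oleinik evolutions
\[
\ou(t,x):=\inf_{y\in J^-(x)}\big(\varphi(y)+c_t(y,x)\big),\qquad
\uu(t,x):=\sup_{y\in J^+(x)}\big(\psi(y)-c_{1-t}(x,y)\big),
\]
and $\uu\leq\ou$ on $X$.

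\begin{definition}
A function $u:X\to\overline\R$ is a \emph{subsolution} if $u(t,y)\leq u(s,x)+c_{t-s}(x,y)$ whenever $s\leq t$ and $c_{t-s}(x,y)<\infty$. It is an \emph{interpolant} of $(\varphi,\psi)$ if also $\uu\leq u\leq\ou$. We write $u_t:=u(t,\cdot)$. A function $w$ is \emph{Lipschitz at} $z$ if it is finite near $z$ and $|w(z')-w(z)|=O(|z'-z|)$ in a chart.
\end{definition}

A calibrated pair for $\pi$ stays calibrated if we set $\varphi=+\infty$ outside $\supp\mu_0$ and $\psi=-\infty$ outside $\supp\mu_1$. We then call it \emph{normalized}. Put $Z:=\supp\mu_0\cap\supp\mu_1$ in case (Q) and $Z:=\emptyset$ in case (P).

\begin{theorem}\label{main}
Let $(\varphi,\psi)$ be a normalized calibrated pair for $\pi$. There are an open set $\Omega\subseteq X$ and an interpolant $u$ with the following properties.
\begin{enumerate}[(a)]
\item For all $0<s<t<1$, the pair $(u_s,u_t)$ is calibrated for $\pi_{s,t}$ and the cost $c_{t-s}$. If $(\varphi,\psi)$ is optimal, so is $(u_s,u_t)$:
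\[
C^{t-s}(\mu_s,\mu_t)=\int_Mu_t\,d\mu_t-\int_Mu_s\,d\mu_s.
\]
\item $u\in C^{1,1}_{loc}(\Omega)$ and $\partial_tu+H(x,d_xu)\leq0$ on $\Omega$. On the open set $\Omega\cap\{\uu<\ou\}$, the function $u$ is $C^\infty$ and the inequality is strict.
\item For $\Pi$-a.e.\ $\gamma$, the graph $\{(t,\gamma(t))\mid 0<t<1\}$ lies in $\Omega$ if $\gamma$ is timelike, and misses $\Omega$ otherwise. Hence every slice $\Omega_t$ satisfies $\mu_t(\Omega_t)=\pi(I^+)$.
\item If $(t,x)\notin\Omega$ and $x\notin Z$, then no function between $\uu$ and $\ou$ is Lipschitz at $(t,x)$.
\item $\Omega$ contains Lebesgue-almost every point of
\[
(0,1)\times\Big(\big(I^+(\supp\mu_0)\cap I^-(\supp\mu_1)\big)\setminus Z\Big).
\]
\end{enumerate}
\end{theorem}

For $\pi(I^+)=1$, parts (a)--(c) contain the two results just quoted and remove the causal compactness assumption from the second. When $Z=\emptyset$, part (d) says that $u$ is $C^{1,1}$ near every point at which some interpolant is Lipschitz. Our second theorem gives regularity on all of $M$ from a condition on $\pi$ alone. We denote the diagonal of $M\times M$ by $\Delta$.

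\begin{theorem}\label{global}
Let $\mu_0$ and $\mu_1$ have compact support.
\begin{enumerate}[(a)]
\item Suppose that $\supp\pi\subseteq I^+$, and let $0<\delta<1/2$. There is a real-valued $u\in C^{1,1}_{loc}((\delta,1-\delta)\times M)$ such that $(u_s,u_t)$ is optimal for $C^{t-s}(\mu_s,\mu_t)$ whenever $\delta<s<t<1-\delta$. It satisfies $\partial_tu+H(x,d_xu)\leq0$, with equality exactly on $\{(t,x)\mid x\in\supp\mu_t\}$, and it is $C^\infty$ outside this set.
\item Conversely, suppose that for some $0<s<t<1$ there is an optimal pair of locally Lipschitz functions on $M$. Then $\supp\pi\subseteq I^+$ in case (P), and $\supp\pi\subseteq I^+\cup\Delta$ in case (Q).
\end{enumerate}
In particular, if $Z=\emptyset$, then optimal pairs of class $C^{1,1}_{loc}(M)$ exist at intermediate times if and only if $\supp\pi\subseteq I^+$.
\end{theorem}

Example \ref{exC2} shows that $C^{1,1}$ cannot be replaced by $C^2$. In case (Q) we do not claim that $\Omega$ is maximal over $Z$. Mass that does not move may be harmless, as when $\mu_0=\mu_1$, but it can also rule out Lipschitz potentials (Example \ref{exstat}).

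Both theorems rest on a statement in which no measures occur.

\begin{theorem}\label{main2}
For every $c_1$-admissible pair $(\varphi,\psi)$, let $\Omega$ be the open set of Definition \ref{defU}. Then there is an interpolant $u$ satisfying Theorem \ref{main}(b).
\end{theorem}

Let us compare with earlier work and describe the proof. For Tonelli Lagrangians on compact manifolds, Bernard and Buffoni \cite{BB} attach a $C^1$ time-dependent subsolution to a displacement interpolation. Bernard \cite{B1} constructs $C^{1,1}$ stationary subsolutions by composing the two Lax--Oleinik semigroups; see \cite{FFR} for noncompact manifolds. Metsch adapts this method near each timelike minimizer and glues the resulting functions with a partition of unity. For $q$-separated measures in the sense of McCann \cite{McC}, semiconcavity of the forward evolution near the transport set is also proved in \cite[Theorem 4.1]{KMOZ}.

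Two further difficulties arise here. First, away from the timelike minimizers the functions $\uu$ and $\ou$ may jump or be infinite, because $H$ is not coercive. We replace them by a semiconvex and a semiconcave subsolution $w^-\leq w^+$ on all of $\Omega$. These are built from barriers that blow up at the light cone, by a covering argument in the spirit of the construction of smooth Cauchy hypersurfaces by Bernal and S\'anchez \cite{BSa}.

Second, a partition of unity preserves admissibility at two fixed times, but it does not preserve the Hamilton--Jacobi inequality. The function $(1-t)w^++tw^-$ satisfies this inequality with the margin $D:=w^+-w^-$, which vanishes on the transport set. We show that a local $C^{1,1}$ regularization produces errors of size at most $\eta D$ with $\eta$ arbitrarily small, so that the margin absorbs them. The regularization itself is the convex envelope, or Lasry--Lions, construction known from proofs of Ilmanen's insertion lemma \cite{FZ,B2}. The idea of smoothing a subsolution where it is strict is due to Fathi and Siconolfi \cite{FS}; for $C^{1,1}$ subsolutions see \cite{BZ}.

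Section \ref{sec2} collects properties of the action and the Hamiltonian. In Section \ref{sec3} we define $\Omega$ and prove its maximality. Section \ref{sec4} proves Theorem \ref{main2}, and Section \ref{sec5} contains the proofs of Theorems \ref{main} and \ref{global} and the examples. The standard facts we use are listed in the appendix.

\section{The Lagrangians}\label{sec2}

\begin{notation}
For $z=(t,x)$ and $z'=(t',x')$ in $\R\times M$, we write $z\leq z'$ if $t\leq t'$ and $(x,x')\in J^+$, and $z\ll z'$ if $t<t'$ and $(x,x')\in I^+$. The first relation is closed and the second is open. Either of $z\leq z'\ll z''$ and $z\ll z'\leq z''$ implies $z\ll z''$. We set
\[
\cc(z,z'):=c_{t'-t}(x,x')\ \text{ if } t\leq t',\qquad \cc(z,z'):=\infty\ \text{ otherwise.}
\]
Given $z$, we choose a future timelike geodesic $\xi$ with $\xi(0)=x$ and put $z^r:=(t+r,\xi(r))$. For small $r>0$ we have $z^{-r}\ll z\ll z^r$, and both $\cc(z^{-r},z)$ and $\cc(z,z^r)$ are $O(r)$.
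\end{notation}

On $J^+$ let $\ell(x,y):=\tau(y)-\tau(x)-d(x,y)$. By \eqref{steep},
\begin{align}
\ell(x,y)\geq\tfrac12(\tau(y)-\tau(x))\geq\tfrac12d_h(x,y).\label{coerc}
\end{align}

\begin{lemma}\label{action}
\begin{enumerate}[(i)]
\item The function $\cc$ is lower semicontinuous with values in $\R\cup\{\infty\}$, vanishes on the diagonal, and satisfies $\cc(z,z'')\leq\cc(z,z')+\cc(z',z'')$. If $\cc(z,z')<\infty$, then $z\leq z'$.
\item If $\cc(z,z')<\infty$, there is a continuous path from $z$ to $z'$ all of whose points $y$ satisfy $\cc(z,y)+\cc(y,z')=\cc(z,z')$.
\item Let $z\ll z''$, $z'\notin\{z,z''\}$ and $\cc(z,z')+\cc(z',z'')=\cc(z,z'')$. Then $z\ll z'\ll z''$, and any minimizers from $z$ to $z'$ and from $z'$ to $z''$ concatenate to a timelike minimizer.
\item $\cc$ is finite and locally semiconcave on $\{z\ll z'\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lower semicontinuity follows from the formulas, \eqref{coerc}, the continuity of $d$ and the closedness of $J^+$. Consider two consecutive steps of finite cost with time increments $a_i$, time separations $d_i$ and values $\ell_i$ of $\ell$. The triangle inequality follows from $d(x,x'')\geq d_1+d_2$ and, respectively,
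\[
\frac{(\ell_1+\ell_2)^2}{a_1+a_2}\leq\frac{\ell_1^2}{a_1}+\frac{\ell_2^2}{a_2},\qquad
a_1^{1-q}d_1^q+a_2^{1-q}d_2^q\leq(a_1+a_2)^{1-q}(d_1+d_2)^q.
\]
(In case (Q), a step of finite cost with $a_i=0$ is trivial.) This proves (i).

For (ii), take the graph of a minimizer if $t<t'$, and a causal curve in $\{t\}\times M$ if $t=t'$.

In (iii), equality forces $d_1+d_2=d(x,x'')>0$. Hence a concatenation of maximizing geodesics from $x$ to $x'$ and from $x'$ to $x''$ is a reparametrized timelike geodesic. In particular, $d_i=0$ only if the corresponding piece is a point. Equality also forces $(\ell_1,\ell_2)$, respectively $(d_1,d_2)$, to be a positive multiple of $(a_1,a_2)$. As $z'\notin\{z,z''\}$, all $a_i$ and $d_i$ are positive, and $L$ has the same constant value on both minimizers. This proves (iii).

Finally, on $\{z\ll z'\}$ the cost is a smooth function of $(z,z',d(x,x'))$ which decreases in the last variable. Since $d$ is locally semiconvex on $I^+$, (iv) follows.
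\end{proof}

The next lemma says that $\cc$ has infinite slope at pairs which are not timelike. The square root estimate behind it is also used in \cite[Section 4]{M1}.

\begin{lemma}\label{slope}
Let $y=(s,x')$ and $z=(t,x)$ be distinct, with $\cc(y,z)<\infty$ and $y\not\ll z$. In case (Q) assume that $x'\neq x$. Then
\[
\lim_{r\downarrow0}\frac{\cc(y,z^r)-\cc(y,z)}r=-\infty.
\]
If $s<t$, the same holds with $(t,\xi(r))$ in place of $z^r$.
\end{lemma}
\begin{proof}
We always have $d(x',\xi(r))\geq\kappa r$ for some $\kappa>0$. If $x'\neq x$, we even have $d(x',\xi(r))\geq\kappa\sqrt r$ for small $r$. To see this, pick $o\neq x$ on a causal curve from $x'$ to $x$, so close to $x$ that the remaining arc lies in a convex normal neighbourhood. The function $f:=-g(\exp_o^{-1}(\cdot),\exp_o^{-1}(\cdot))$ satisfies $f(x)\geq0$, and $d_xf(\dot\xi(0))>0$ by the Gauss lemma. Thus $d(x',\xi(r))\geq d(o,\xi(r))\geq\sqrt{f(\xi(r))}\geq\kappa\sqrt r$.

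In case (Q) we have $s<t$, $d(x',x)=0$ and $\ell(x',x)>0$. The claim follows from $0\leq\ell(x',\xi(r))\leq\ell(x',x)-\kappa\sqrt r+O(r)$.

In case (P) we have $\cc(y,z)=0$. If $s<t$, the perturbed cost is at most $-\kappa'r^q$ with $\kappa'>0$. If $s=t$, then $x'\neq x$, and it is at most $-\kappa'r^{1-q}r^{q/2}$. Both exponents are less than $1$.
\end{proof}

For $z=(t,x)\in X$ and $P=a\,dt+p\in T_z^*X$, we set $G(z,P):=a+H(x,p)$.

\begin{lemma}\label{ham}
\begin{enumerate}[(i)]
\item $G$ is lower semicontinuous and convex in $P$. The set $\{G<\infty\}$ is open, and $G$ is $C^{1,1}_{loc}$ on it.
\item If a subsolution $w$ is differentiable at $z$, then $G(z,d_zw)\leq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Convexity is clear. In case (P), maximizing first over the direction and then over the length of $v$ gives $H(x,p)=(1-q)(|p|_g/q)^{q/(q-1)}$ if $p$ is negative on $\C_x\setminus\{0\}$, and $H(x,p)=\infty$ otherwise. This function is smooth on its open domain and tends to $\infty$ at the boundary.

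In case (Q), maximizing along rays gives $H=\lambda_0^2/4$, where $\lambda_0$ is the least $\lambda\geq0$ with $pv\leq\lambda(d_x\tau(v)-|v|_g)$ on $\C_x$. Take an orthonormal frame in which $d_x\tau(v)=kv^0$, so that $k=k(x)\geq2$, and write $p=(p_0,p')$. The condition on $\lambda$ reads $\lambda k-p_0\geq(\lambda^2+|p'|^2)^{1/2}$. Hence
\[
H=\tfrac14\max\{\lambda_1,0\}^2,\qquad \lambda_1:=\frac{kp_0+\sqrt{p_0^2+(k^2-1)|p'|^2}}{k^2-1}.
\]
The function $\lambda_1$ is smooth outside the zero section and positively homogeneous of degree one in $p$. So $dH=\frac12\max\{\lambda_1,0\}\,d\lambda_1$, extended by zero, is locally Lipschitz on $T^*M$.

(ii) The cost $\cc(z,z^r)$ is at most the action of $\xi|_{[0,r]}$. Dividing by $r$ gives $d_zw(1,v)\leq L(x,v)$ for $v=\dot\xi(0)$. This holds for all future timelike $v$, and by continuity for all $v\in\C_x$.
\end{proof}

\section{Lax--Oleinik semigroup}\label{sec3}

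In this section and the next, $(\varphi,\psi)$ is any $c_1$-admissible pair. By the triangle inequality, $\uu\leq\ou$ are subsolutions. Infima and suprema of subsolutions are subsolutions. We denote the lower and upper semicontinuous envelopes of $w$ by $w_*$ and $w^*$, and put
\[
u^+:=\ou_*,\qquad u^-:=\uu^*.
\]
The inequality $u^-\leq u^+$ may fail at discontinuities.

Reversing the time orientation of $M$ and replacing $\tau$, $t$, $w$ and $(\varphi,\psi)$ by $-\tau$, $1-t$, $-w$ and $(-\psi,-\varphi)$ preserves the setting and exchanges the roles of $u^+$ and $u^-$. We call this \emph{reversal}.

\begin{definition}\label{defU}
Let $u^+(z)\in\R$. A point $y\in X\setminus\{z\}$ is a \emph{predecessor} of $z$ if $\cc(y,z)<\infty$ and $u^+(z)=u^+(y)+\cc(y,z)$. Let $U^+$ be the set of $z$ with $u^+(z)\in\R$ all of whose predecessors $y$ satisfy $y\ll z$. Define $U^-$ by reversal, and set
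\[
O:=\{u^-<u^+\},\qquad\Omega:=O\cup U^+,\qquad K:=\Omega\setminus O.
\]
\end{definition}

The set $O$ is open. The main result of this section is the following; part (i) extends \cite[Theorem 3.6]{M1}.

\begin{theorem}\label{struct}
\begin{enumerate}[(i)]
\item $U^+$ is open. On it we have $u^-\leq\ou^*=\ou=u^+$, and $u^+$ is locally semiconcave.
\item $\Omega=O\cup U^-$. On $K$, the functions $\uu,u^-,u^+,\ou$ are finite and equal.
\item Let $z=(t,x)\notin\Omega$, and suppose that some function between $\uu$ and $\ou$ is Lipschitz at $z$. Then we are in case (Q), and $x$ lies in the closures of both $\{\varphi<\infty\}$ and $\{\psi>-\infty\}$.
\end{enumerate}
\end{theorem}

We need three lemmas.

\begin{lemma}\label{env}
Let $w$ be a subsolution. Then $w^*(z')\leq w_*(z)+\cc(z,z')$ whenever $z\ll z'$, and $w_*$ and $w^*$ are subsolutions.
\end{lemma}
\begin{proof}
The first claim holds because $\cc$ is continuous on the open set $\{z\ll z'\}$. If $\cc(y,z)<\infty$, then $y\ll z^r$, so $w(z^r)\leq w_*(y)+\cc(y,z)+O(r)$. Letting $r\downarrow0$ shows that $w_*$ is a subsolution. For $w^*$ use reversal.
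\end{proof}

\begin{lemma}\label{pred}
Let $B$ be an open set with compact closure in $X$, and let $z\in B$ with $u^+(z)\in\R$.
\begin{enumerate}[(i)]
\item Let $z_k\to z$ and $y_k\in\partial B$ satisfy $\cc(y_k,z_k)<\infty$ and
\[
\limsup_{k\to\infty}\big(u^+(y_k)+\cc(y_k,z_k)\big)\leq u^+(z).
\]
Then every accumulation point of $(y_k)$ is a predecessor of $z$.
\item The point $z$ has a predecessor on $\partial B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) An accumulation point $y$ satisfies $y\leq z$. If $u^+(y)=-\infty$, Lemma \ref{env} gives $\ou(z^r)=-\infty$ for small $r>0$, contradicting $u^+(z)\in\R$. So $u^+(y)>-\infty$, and lower semicontinuity yields $u^+(y)+\cc(y,z)\leq u^+(z)$. Both terms are therefore finite, and equality holds since $u^+$ is a subsolution.

(ii) Choose $z_k\to z$ in $B$ and $x_k\in M$ such that $m_k:=\varphi(x_k)+\cc((0,x_k),z_k)$ is finite and tends to $u^+(z)$. The path of Lemma \ref{action}(ii) from $(0,x_k)$ to $z_k$ meets $\partial B$ at some $y_k$, and $u^+(y_k)+\cc(y_k,z_k)\leq\ou(y_k)+\cc(y_k,z_k)\leq m_k$. Now apply (i).
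\end{proof}

\begin{lemma}\label{interior}
Let $z\ll z'$ in $X$, and suppose that $u^+(z)+\cc(z,z')\leq m\leq\ou^*(z')$ for some $m\in\R$. Then $z\in U^+$. In particular, predecessors of points of $U^+$ belong to $U^+$.
\end{lemma}
\begin{proof}
By Lemma \ref{env}, $m\leq u^+(y)+\cc(y,z')$ for all $y\ll z'$ in $X$. Taking $y=z$ shows that $u^+(z)$ is finite. A predecessor $y$ of $z$ satisfies $y\ll z'$ and
\[
u^+(y)+\cc(y,z)+\cc(z,z')\leq m\leq u^+(y)+\cc(y,z').
\]
Lemma \ref{action}(iii) gives $y\ll z$. For the last statement, take $m=u^+(z')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{struct}]
(i) Let $z=(t,x)\in U^+$, and let $B$ be a small coordinate ball around $z$. There is a predecessor $y\ll z$, so $\ou^*(z)\leq u^+(y)+\cc(y,z)=u^+(z)$. This proves the stated relations at $z$. It also shows that $u^+$ is continuous at $z$, hence finite near $z$.

We claim that there are $\delta>0$ and a neighbourhood $V\subseteq B$ of $z$ such that all predecessors on $\partial B$ of points of $V$ lie in the compact set
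\[
Y:=\{(s,x')\in\partial B\mid t-s\geq\delta,\ d(x',x)\geq\delta\}.
\]
Otherwise Lemma \ref{pred}(i) would produce a predecessor $y\not\ll z$ of $z$. Shrink $V$ so that $u^+$ is finite on $V$ and $y\ll\tilde z$ for all $y\in Y$ and $\tilde z\in\overline V$. By Lemma \ref{pred}(ii),
\[
u^+=\inf_{y\in Y}\big(u^+(y)+\cc(y,\cdot)\big)\quad\text{on }V.
\]
By Lemma \ref{action}(iv) and the compactness of $Y$, this function is locally semiconcave.

It remains to show that $V\subseteq U^+$. Let $y$ be a predecessor of $\tilde z\in V$. If $y\notin B$, the path of Lemma \ref{action}(ii) from $y$ to $\tilde z$ meets $\partial B$ at some $y'$. Since $u^+$ is a subsolution, $y'$ is a predecessor of $\tilde z$, so $y\leq y'\ll\tilde z$. If $y\in B$, take a predecessor $y'\in\partial B$ of $y$. Then
\[
u^+(\tilde z)=u^+(y')+\cc(y',y)+\cc(y,\tilde z)\geq u^+(y')+\cc(y',\tilde z)\geq u^+(\tilde z).
\]
So $y'$ is a predecessor of $\tilde z$, whence $y'\ll\tilde z$, and Lemma \ref{action}(iii) gives $y\ll\tilde z$.

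(ii) Let $z\in U^+\setminus O$. By (i), $u^-(z)=u^+(z)$. For a predecessor $y\ll z$ we get $u^-(z)-\cc(y,z)=u^+(y)\geq\uu_*(y)$. The reversal of Lemma \ref{interior} gives $z\in U^-$. By symmetry, $U^+\setminus O=U^-\setminus O$. The equalities on $K$ follow from (i) and its reversal.

(iii) Let $w$ be the given function. As $w$ is continuous at $z$, we have $u^-(z)\leq w(z)\leq u^+(z)$, and $z\notin O$ forces equality. Since $z\notin U^+$, there is a predecessor $y\not\ll z$. By Lemma \ref{env},
\[
w(z^r)\leq\ou(z^r)\leq u^+(y)+\cc(y,z^r)=w(z)+\cc(y,z^r)-\cc(y,z).
\]
This contradicts Lemma \ref{slope}, unless we are in case (Q) and $y=(s,x)$ with $s<t$. In that case $u^+(y)=u^+(z)$. Choose $(s_k,x_k')\to y$ and $x_k$ such that $m_k:=\varphi(x_k)+c_{s_k}(x_k,x_k')$ is finite and tends to $u^+(z)$. Then
\[
\ou(t,x_k')\leq m_k-\Big(\frac1{s_k}-\frac1t\Big)c_1(x_k,x_k').
\]
The lower limit of the left-hand side is at least $u^+(z)$. Hence $c_1(x_k,x_k')\to0$, and $x_k\to x$ by \eqref{coerc}. So $x$ lies in the closure of $\{\varphi<\infty\}$. Since $z\notin U^-$ by (ii), reversal gives the statement about $\psi$.
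\end{proof}

\section{Regularization of subsolutions}\label{sec4}

Theorem \ref{main2} will follow from the next two propositions.

\begin{proposition}\label{barriers}
There are subsolutions $w^-,w^+$ on $X$ with the following properties. On $\Omega$ both are finite, $w^-$ is locally semiconvex, $w^+$ is locally semiconcave, and $u^-\leq w^-\leq w^+\leq u^+$. On $O$ we have $w^-<w^+$.
\end{proposition}

\begin{proposition}\label{insertion}
Let $w^\pm$ be as above, and let $D:=w^+-w^-$ on $\Omega$. There is $u\in C^{1,1}_{loc}(\Omega)$, smooth on $\{D>0\}$, with
\[
w^-\leq u\leq w^+\qquad\text{and}\qquad G(z,d_zu)\leq-\tfrac12D(z)\quad\text{on }\Omega.
\]
\end{proposition}

We begin with the pieces from which $w^+$ is made.

\begin{definition}
A \emph{barrier} is a function $b:X\to\R\cup\{\infty\}$ of the form
\[
b(z):=a+\cc(y,z)+\ep\Big(\frac1{t-s}+\frac1{d(x',x)}\Big)\quad\text{if }y\ll z=(t,x),
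\]
and $b(z):=\infty$ otherwise. Here $a\in\R$, $\ep>0$ and $y=(s,x')\in X$ are fixed.
\end{definition}

\begin{lemma}\label{block}
\begin{enumerate}[(i)]
\item A barrier is a subsolution, is continuous as a map to $\R\cup\{\infty\}$, and is locally semiconcave where it is finite.
\item Let $F$ be an upper semicontinuous subsolution, and let $F(z)<m\leq\infty$. There is a barrier $b$ with $b(z)<m$ such that $b>F$ wherever $b$ is finite.
\item Let $w$ be the minimum of $u^+$ and finitely many barriers. If $z\in U^+$ or $w(z)<u^+(z)$, then $w$ is finite and semiconcave near $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The term in brackets is nonincreasing for $\leq$, so $b$ is a subsolution. This term tends to $\infty$ at the boundary of $\{z\mid y\ll z\}$, while $\cc$ is locally bounded below. This gives continuity. Semiconcavity follows as in Lemma \ref{action}(iv).

(ii) Fix a real $a$ with $F(z)<a<m$. For small $r>0$, the point $y:=z^{-r}$ satisfies $F(y)<a$ and $a+\cc(y,z)<m$. Choose $\ep$ so small that $b(z)<m$. Where $b$ is finite, $F\leq F(y)+\cc(y,\cdot)<b$.

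(iii) If $w(z)<u^+(z)$, then $u^+$ can be omitted from the minimum near $z$, since it is lower semicontinuous. If $z\in U^+$, then $u^+$ is semiconcave near $z$. In both cases, the barriers that are infinite at $z$ can be omitted near $z$ by (i). What remains is a finite minimum of semiconcave functions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{barriers}]
We prove the following claim.

\medskip
\noindent\textbf{Claim.} Let $f$ be an upper semicontinuous subsolution with $f\leq u^+$ on $\Omega$ and $f<u^+$ on $O$. Then there is a subsolution $w\leq u^+$, finite and locally semiconcave on $\Omega$, with $f\leq w$ on $\Omega$ and $f<w$ on $O$.
\medskip

The claim with $f=u^-$ gives $w^+$. The function $(w^+)_*$ is a lower semicontinuous subsolution which equals $w^+$ on $\Omega$. The reversal of the claim, applied to it, gives $w^-$.

To prove the claim, choose compact sets $\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq\Omega$ whose interiors cover $\Omega$. We construct $w_0=u^+\geq w_1\geq\dots$ such that:
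\begin{enumerate}[(1)]
\item $w_k$ is the minimum of $u^+$ and finitely many barriers, each of which exceeds $f$ wherever it is finite;
\item $w_k<u^+$ on $Q_k\setminus U^+$;
\item $w_{k+1}=w_k$ on $Q_k$.
\end{enumerate}
Suppose that $w_k$ is given. By Lemma \ref{block}(iii), it is finite and locally semiconcave near $Q_k$. Therefore
\[
f_k(z):=\max_{z'\in Q_k}\big(w_k(z')-\cc(z,z')\big),\qquad f_0:\equiv-\infty,
\]
is an upper semicontinuous subsolution with $f_k<\infty$, and $f_k\geq w_k$ on $Q_k$.

We show that $f_k(z)<u^+(z)$ for $z\in\Omega\setminus U^+$. Such a point lies in $O$, so $u^+(z)>-\infty$. If $f_k(z)\geq u^+(z)$, there is $z'\in Q_k$ with
\[
u^+(z)+\cc(z,z')\leq w_k(z')\leq u^+(z')\leq u^+(z)+\cc(z,z'),
\]
all terms being finite. Then $z'\in U^+$ by (2), and $z$ is a predecessor of $z'$. Lemma \ref{interior} gives $z\in U^+$, a contradiction.

We can thus apply Lemma \ref{block}(ii) with $F=\max\{f,f_k\}$ and $m=u^+(z)$ at each point $z$ of the compact set $Q_{k+1}\setminus U^+$. The resulting sets $\{b<u^+\}$ are open, so finitely many of them cover this compact set. Let $w_{k+1}$ be the minimum of $w_k$ and the corresponding barriers. Then (1) and (2) hold, and (3) follows from $b\geq f_k\geq w_k$ on $Q_k$.

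The subsolution $w:=\inf_kw_k$ equals $w_k$ on $Q_k$, and hence has all the claimed properties.
\end{proof}

We turn to Proposition \ref{insertion}. Every point of $\Omega$ is the centre of a chart of $\Omega$ whose image contains the closed Euclidean ball $\overline B_3$ and in which, for some $\Lambda\geq1$,
\begin{align}
w^\pm\text{ are $\Lambda$-Lipschitz and }\pm w^\pm-\tfrac\Lambda2|z|^2\text{ are concave on }\overline B_3.\label{chart}
\end{align}
In such a chart we identify vectors and covectors.

\begin{lemma}\label{local}
Assume \eqref{chart}. For every $\eta>0$ there are $v^\pm\in C^{1,1}(B_1)$, smooth on $B_1\cap\{D>0\}$, such that on $B_1$
\[
|dv^\pm|\leq\Lambda+1,\qquad|v^\pm-w^\pm|\leq\eta D,\qquad G(\cdot,dv^\pm)\leq\eta D.
\]
\end{lemma}
\begin{proof}
We construct $v^+$, using only \eqref{chart}, $w^-\leq w^+$ and the conclusions of Lemma \ref{ham}. The same argument for $(-w^+,-w^-)$ and $G(z,-P)$ gives $-v^-$. For $0<\ep\leq1/(64\Lambda)$ and $z\in\overline B_3$, define
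\begin{align}
v(z):=\min\sum_i\lambda_i\Big(w^+(z_i)+\frac{|z_i-z|^2}{2\ep}\Big),\label{defv}
\end{align}
where the minimum is over all finite convex combinations $z=\sum_i\lambda_iz_i$ with $z_i\in\overline B_3$ and $\lambda_i>0$. Thus $v+|\cdot|^2/(2\ep)$ is the convex envelope of $w^++|\cdot|^2/(2\ep)$, and the minimum exists by Carath\'eodory's theorem. Clearly $v\leq w^+$.

\medskip
\noindent\textbf{First step: $v\in C^{1,1}(B_1)$.}
Fix $z\in B_1$ and a minimizing combination, and put $\rho:=\max_i|z_i-z|$. A supporting affine function of the convex envelope at $z$ yields a vector $P$ such that
\[
\theta(y):=v(z)+P\cdot(y-z)-\frac{|y-z|^2}{2\ep}
\]
satisfies $\theta\leq v\leq w^+$ on $\overline B_3$ and $\theta(z_i)=w^+(z_i)$ for all $i$. The inequality $\theta\leq w^+$ at the midpoint of $z_i$ and $z_j$ gives $|z_i-z_j|^2/(8\ep)\leq\Lambda|z_i-z_j|/2$. Hence $\rho\leq4\Lambda\ep<1$, and $z_i\in B_2$.

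The semiconcave function $w^+$ is touched from below by $\theta$ at $z_i$, so it is differentiable there. Its differential $P_i$ satisfies
\begin{align}
P_i=P-\frac{z_i-z}\ep,\qquad\sum_i\lambda_iP_i=P,\qquad|P_i|\leq\Lambda,\qquad G(z_i,P_i)\leq0,\label{Pi}
\end{align}
and
\begin{align}
w^+(y)\leq w^+(z_i)+P_i\cdot(y-z_i)+\tfrac\Lambda2|y-z_i|^2\quad\text{on }\overline B_3.\label{sc}
\end{align}
For $y\in B_1$, use the points $z_i+y-z$ in \eqref{defv}. With \eqref{sc} this gives
\[
\theta(y)\leq v(y)\leq v(z)+P\cdot(y-z)+\tfrac\Lambda2|y-z|^2.
\]
Hence $v\in C^{1,1}(B_1)$, $d_zv=P$ and $|dv|\leq\Lambda$.

\medskip
\noindent\textbf{Second step: $\rho^2\leq64\Lambda\ep^2D(z)$.}
Since $\theta$ is quadratic, $w^+(z_i)+P_i\cdot(z-z_i)=v(z)+|z-z_i|^2/(2\ep)$. Insert this in \eqref{sc} and use $\Lambda\leq1/(2\ep)$. For $|k|\leq1$ we obtain
\begin{align}
w^+(z+k)\leq v(z)+\frac{\rho^2}\ep+P_i\cdot k+\Lambda|k|^2.\label{upper}
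\end{align}
Let $R$ be a sub-differential of $w^-$ at $z$. Then $|R|\leq\Lambda$, and $w^+(z+k)\geq w^-(z+k)\geq w^-(z)+R\cdot k-\Lambda|k|^2$. As $v\leq w^+$, it follows that
\[
(R-P_i)\cdot k-2\Lambda|k|^2\leq D(z)+\rho^2/\ep.
\]
The choice $k=(R-P_i)/(4\Lambda)$ is allowed and gives $|R-P_i|^2\leq8\Lambda(D(z)+\rho^2/\ep)$. By \eqref{Pi}, $\rho/\ep=\max_i|P_i-P|\leq2\max_i|P_i-R|$. Therefore
\[
\frac{\rho^2}{\ep^2}\leq32\Lambda D(z)+32\Lambda\ep\,\frac{\rho^2}{\ep^2},
\]
and the step follows from $32\Lambda\ep\leq1/2$. Taking $k=0$ in \eqref{upper}, we also get
\begin{align}
0\leq w^+-v\leq64\Lambda\ep D\quad\text{on }B_1.\label{err0}
\end{align}

\noindent\textbf{Third step: the error in the equation.}
By Lemma \ref{ham}(i), the set $S:=\{(y,p)\mid y\in\overline B_2,\ |p|\leq\Lambda,\ G(y,p)\leq0\}$ is compact. Using a cutoff, we find a function $\tilde G$ with globally Lipschitz differential which equals $G$ near $S$. For small $\ep$, independently of $z$, we have $G=\tilde G$ at the points $(z,P_i)$, because they are within $4\Lambda\ep$ of $S$. Taylor's formula and \eqref{Pi} give
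\[
G(z,P_i)\leq G(z_i,P_i)+\partial_z\tilde G(z,P)\cdot(z-z_i)+C\rho\Big(\rho+\frac\rho\ep\Big),
\]
with $C$ independent of $z$ and $\ep$. When we average with the weights $\lambda_i$, the linear terms cancel. By convexity and the second step,
\begin{align}
G(z,d_zv)\leq2C\rho^2/\ep\leq128C\Lambda\ep D(z).\label{err1}
\end{align}
We now fix $\ep$ so small that the right-hand sides of \eqref{err0} and \eqref{err1} are at most $\eta D/2$.

\medskip
\noindent\textbf{Fourth step: smoothing on $V:=B_1\cap\{D>0\}$.}
Let $(\zeta_k)_{k\geq1}$ be a locally finite smooth partition of unity on $V$ with compact supports. Choose $\ep_k\in(0,1]$ such that, on $\supp\zeta_k$, we have $\ep_k\leq\eta D/2$ and $G(z,d_zv+p)\leq\eta D(z)$ for $|p|\leq\ep_k$. Mollifications of $v$ converge to $v$ locally in $C^1$, and their second derivatives are bounded by $\operatorname{Lip}(dv)$. So there is a mollification $v_k$ such that $r_k:=\zeta_k(v_k-v)$ satisfies
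\[
\|r_k\|_{C^1}\leq2^{-k}\ep_k,\qquad|d^2r_k|\leq2\zeta_k\operatorname{Lip}(dv)+2^{-k}\quad\text{a.e.}
\]
The series $v^+:=v+\sum_kr_k$ converges in $C^1(B_1)$, and its partial sums have uniformly Lipschitz differentials. Thus $v^+\in C^{1,1}(B_1)$. Outside $V$, it has the same value and differential as $v$. On $V$ it equals the smooth function $\sum_k\zeta_kv_k$. At $z\in V$, its value and differential differ from those of $v$ by at most $\max\{\ep_k\mid z\in\supp\zeta_k\}$. The three estimates follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{insertion}]
Let $w:=(1-t)w^++tw^-$. Take a locally finite smooth partition of unity $(\chi_j)_{j\geq1}$ on $\Omega$, with $\supp\chi_j$ compact in the ball $B_1$ of a chart satisfying \eqref{chart}. In this chart apply Lemma \ref{local} with some $\eta_j\leq1/12$, and put $v_j:=(1-t)v_j^++tv_j^-$. Then $|v_j-w|\leq\eta_jD$ and
\[
dv_j=(1-t)\,dv_j^++t\,dv_j^--(v_j^+-v_j^-)\,dt.
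\]
Since $G$ is convex and $G(z,P+a\,dt)=G(z,P)+a$, we get
\[
G(\cdot,dv_j)\leq\eta_jD-(1-2\eta_j)D\leq-\tfrac34D.
\]
The function $u:=\sum_j\chi_jv_j$ is $C^{1,1}_{loc}$, and it is smooth on $\{D>0\}$. As $\sum_jd\chi_j=0$,
\[
du=P+E,\qquad P:=\sum_j\chi_j\,dv_j,\qquad E:=\sum_j(v_j-w)\,d\chi_j.
\]
By convexity, $G(\cdot,P)\leq-\frac34D$.

We measure covectors with the metric $dt^2+h$. On $\supp\chi_i$, the differential $dv_i$ is bounded independently of $\eta_i$. Hence, over $\supp\chi_j$, the form $P$ takes values in a compact subset of $\{G\leq0\}$ that does not depend on any of the $\eta_i$. Near this compact set $G$ is Lipschitz. So there is $\kappa_j>0$, independent of the $\eta_i$, with
\[
G(z,P(z)+p)\leq G(z,P(z))+\tfrac14D(z)\quad\text{for }z\in\supp\chi_j,\ |p|\leq\kappa_jD(z).
\]
Choose $\eta_j$ such that $\eta_j\sup|d\chi_j|\leq2^{-j}\kappa_j$, and $\eta_j\leq\min\{t,1-t\}$ on $\supp\chi_j$. The first condition gives $|E(z)|\leq D(z)\max\{\kappa_j\mid z\in\supp\chi_j\}$, hence $G(\cdot,du)\leq-D/2$. The second gives $|u-w|\leq\min\{t,1-t\}D$. Since $w^+-w=tD$ and $w-w^-=(1-t)D$, we conclude that $w^-\leq u\leq w^+$.
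\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $u:\Omega\to\R$ be given by the two propositions. We have $\{D>0\}=O=\Omega\cap\{\uu<\ou\}$ by Theorem \ref{struct}(ii), so $u$ satisfies Theorem \ref{main}(b). It remains to extend $u$ to an interpolant. We first show that
\begin{align}
u(z)\leq u(y)+\cc(y,z)\quad\text{for all }y,z\in\Omega.\label{globsub}
\end{align}
Suppose that $y\ll z$, and join the two points by the graph of a timelike minimizer. If this graph stays in $\Omega$, integrate the inequality $du(1,v)\leq L(x,v)$ along it. Otherwise it contains a point $z'\notin\Omega$. There $u^+(z')\leq u^-(z')$, and since $u^\pm$ are subsolutions,
\begin{align*}
u(z)\leq u^+(z)&\leq u^+(z')+\cc(z',z)\leq u^-(z')+\cc(z',z)\\
&\leq u^-(y)+\cc(y,z')+\cc(z',z)\leq u(y)+\cc(y,z).
\end{align*}
If merely $\cc(y,z)<\infty$, apply this to $y\ll z^r$, use $\cc(y,z^r)\leq\cc(y,z)+O(r)$, and let $r\downarrow0$. This proves \eqref{globsub}.

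Now consider the subsolution
\[
X\ni z\mapsto\min\Big\{\ou(z),\ \inf\{u(y)+\cc(y,z)\mid y\in\Omega\}\Big\}.
\]
It equals $u$ on $\Omega$, by \eqref{globsub} and $u\leq\ou$. It is at least $\uu$, because $\uu$ is a subsolution with $\uu\leq\ou$ on $X$ and $\uu\leq u$ on $\Omega$. It is the required interpolant.
\end{proof}

\section{Application to optimal transport}\label{sec5}

For a minimizer $\gamma:[0,1]\to M$, write $z_t:=(t,\gamma(t))$ and $c(\gamma):=c_1(\gamma(0),\gamma(1))$. Then $\cc(z_s,z_t)=(t-s)c(\gamma)$ for $s\leq t$. Given an admissible pair, let $A$ be the set of minimizers with $\psi(\gamma(1))=\varphi(\gamma(0))+c(\gamma)\in\R$. Testing the definitions of $\ou$ and $\uu$ with the endpoints of $\gamma$, and using $\uu\leq\ou$, we find
\begin{align}
\uu(z_t)=\ou(z_t)=\varphi(\gamma(0))+tc(\gamma)\quad\text{for }\gamma\in A,\ 0<t<1.\label{forced}
\end{align}

\begin{lemma}\label{ray}
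Let $\gamma$ be a timelike minimizer, and let $\gamma_k\in A$ satisfy $\gamma_k\to\gamma$ and $\varphi(\gamma_k(0))\to a\in\R$. Then $z_t\in K$ and $u^+(z_t)=a+tc(\gamma)$ for $0<t<1$. This applies in particular to every timelike $\gamma\in A$.
\end{lemma}
\begin{proof}
Put $m_t:=a+tc(\gamma)$. Passing to the limit in \eqref{forced} gives $u^+(z_t)\leq m_t\leq u^-(z_t)$. For $s<t$ we thus have $u^+(z_s)+\cc(z_s,z_t)\leq m_t\leq\ou^*(z_t)$. By Lemma \ref{interior}, $z_s\in U^+$. Theorem \ref{struct}(i) then gives $u^-(z_s)=u^+(z_s)=m_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $u$ and $\Omega$ from Theorem \ref{main2}. Then (b) holds, and (d) follows from Theorem \ref{struct}(iii), since the pair is normalized.

(a) We have $\gamma\in A$ for $\Pi$-a.e.\ $\gamma$. By \eqref{forced}, $u_t(\gamma(t))=\varphi(\gamma(0))+tc(\gamma)$ for these curves. As $u$ is a subsolution, $(u_s,u_t)$ is calibrated. If $\varphi\in L^1(\mu_0)$, the same identity shows that $u_t\circ e_t\in L^1(\Pi)$. By Lusin's theorem, $\Pi$ is concentrated on countably many compact sets on each of which $u_t\circ e_t$ is continuous. Then $u_t$ is continuous on each of their images under $e_t$, and so it is $\mu_t$-measurable. Hence $u_t\in L^1(\mu_t)$ for every $t$, and $(u_s,u_t)$ is optimal.

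(c) Timelike curves in $A$ are covered by Lemma \ref{ray}. Conversely, let $\gamma\in A$ and $z_t\in\Omega$. By \eqref{forced}, $z_t\in K\subseteq U^+$. For $0<s<t$,
\[
u^+(z_s)+\cc(z_s,z_t)\leq\ou(z_s)+\cc(z_s,z_t)=\ou(z_t)=u^+(z_t).
\]
So $z_s$ is a predecessor of $z_t$. Thus $z_s\ll z_t$, and $\gamma$ is timelike.

(e) The functions $\varphi$ and $\psi$ are finite on dense subsets of $\supp\mu_0$ and $\supp\mu_1$. Hence $-\infty<\uu\leq u\leq\ou<\infty$ on $(0,1)\times(I^+(\supp\mu_0)\cap I^-(\supp\mu_1))$. Near a point of this set, choose coordinates whose coordinate vector fields all have the form $(1,v)$ with $v$ future timelike. For a large constant $C$, the function $Ct-u$ is nondecreasing in each coordinate on a small box. A real function with this property is differentiable almost everywhere \cite{CC}. By (d), every point of differentiability $(t,x)$ with $x\notin Z$ lies in $\Omega$.
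\end{proof}

\begin{corollary}\label{separated}
Let $\varphi:M\to\R\cup\{\infty\}$ be lower semicontinuous and $\psi:M\to\R\cup\{-\infty\}$ upper semicontinuous, both infinite outside a compact set. Suppose that $(\varphi,\psi)$ is $c_1$-admissible and that every curve in $A$ is timelike. Then $\Omega=X$, and $K$ is the union of the graphs of the curves in $A$.
\end{corollary}
\begin{proof}
By compactness and Lemma \ref{action}(i), $\ou=u^+>-\infty$ and $\uu=u^-<\infty$, and the extrema defining these functions are attained when finite. Let $z\notin O$. Then $\uu(z)=\ou(z)\in\R$, so there are $x,y\in M$ with
\[
\varphi(x)+\cc((0,x),z)+\cc(z,(1,y))=\psi(y)\leq\varphi(x)+c_1(x,y).
\]
By the triangle inequality, equality holds. The minimizers from $x$ to $y$ therefore belong to $A$, and $(x,y)\in I^+$. By Lemma \ref{action}(iii), $z$ lies on the graph of one of them. By Lemma \ref{ray}, the graphs of all curves in $A$ lie in $K$.
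\end{proof}

In case (P), measures that are $q$-separated in the sense of \cite{McC} have by definition a calibrated pair of this kind. For them, Theorem \ref{main} thus holds with $\Omega=(0,1)\times M$.

\subsection*{Proof of Theorem \ref{global}}

We use the following variant of Rockafellar's construction. A similar statement for continuous extended-valued costs is in \cite[Section 4]{ASW}. The proof is given in Subsection \ref{proofpot}.

\begin{lemma}\label{pot}
If $\supp\pi$ is a compact subset of $I^+$, then $\pi$ has a calibrated pair $(\varphi,\psi)$ such that $\varphi$ is bounded on $\{\varphi<\infty\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{global}]
The set $S:=\supp\Pi$ is a compact set of minimizers. Hence $\supp\pi=(e_0,e_1)(S)$ and $\supp\mu_t=e_t(S)$.

(a) Take the pair of Lemma \ref{pot}. Every $\gamma\in S$ is timelike and is a limit of curves $\gamma_k\in A$. Along a subsequence, $\varphi(\gamma_k(0))$ converges. By Lemma \ref{ray},
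\begin{align}
z_t\in K\quad\text{and}\quad u^+(z_t)=u^+(z_s)+\cc(z_s,z_t)\qquad\text{for }\gamma\in S,\ 0<s<t<1.\label{onS}
\end{align}
We now start again on the interval $(\delta,1-\delta)$. All previous results hold on this interval, since rescaling time multiplies the costs by a positive constant. Let $\varphi':=u^+(\delta,\cdot)$ on $\supp\mu_\delta$ and $\psi':=u^+(1-\delta,\cdot)$ on $\supp\mu_{1-\delta}$, extended by $+\infty$ and $-\infty$ respectively. This pair is $c_{1-2\delta}$-admissible. It is finite and continuous on the two supports by \eqref{onS} and Theorem \ref{struct}(i). Let $A'$ be the corresponding set of minimizers $\sigma:[\delta,1-\delta]\to M$.

By \eqref{onS}, the restrictions of the curves in $S$ belong to $A'$. Conversely, let $\sigma\in A'$, put $z':=(1-\delta,\sigma(1-\delta))$, and pick $\gamma\in S$ with $\gamma(\delta)=\sigma(\delta)$. Then $z_{\delta/2}\ll z'$ and
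\[
u^+(z')=u^+(z_{\delta/2})+\cc(z_{\delta/2},z_\delta)+\cc(z_\delta,z').
\]
As $u^+$ is a subsolution, the three points $z_{\delta/2},z_\delta,z'$ give equality in the triangle inequality. By Lemma \ref{action}(iii), $\gamma|_{[\delta/2,\delta]}$ followed by $\sigma$ is a timelike minimizer. By uniqueness of geodesics, $\sigma$ is the restriction of $\gamma$.

Corollary \ref{separated} therefore applies to $(\varphi',\psi')$. The associated sets are $\Omega'=(\delta,1-\delta)\times M$ and $K'=\{(t,x)\in\Omega'\mid x\in\supp\mu_t\}$. Let $u$ be the interpolant of $(\varphi',\psi')$ from Theorem \ref{main2}. It is $C^{1,1}_{loc}$ on $\Omega'$, and it is smooth and strict outside $K'$. By \eqref{forced}, $u(z_t)-u(z_s)=(t-s)c(\gamma)$ for all $\gamma\in S$. So $(u_s,u_t)$ is calibrated, and it is optimal because the supports are compact. Differentiating in $t$ gives $du(1,\dot\gamma)=L(\gamma,\dot\gamma)$, hence $G(\cdot,du)=0$ on $K'$.

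(b) Let $(\Phi,\Psi)$ be the given pair. By continuity, $\Psi(\gamma(t))=\Phi(\gamma(s))+c_{t-s}(\gamma(s),\gamma(t))$ for every $\gamma\in S$. Admissibility gives
\begin{align}
\Psi(y)-\Psi(\gamma(t))\leq c_{t-s}(\gamma(s),y)-c_{t-s}(\gamma(s),\gamma(t))\quad\text{for }y\in J^+(\gamma(s)).\label{touch}
\end{align}
Since $\Psi$ is Lipschitz at $\gamma(t)$, Lemma \ref{slope} shows that $\gamma$ is timelike or, in case (Q), constant. If $Z=\emptyset$, the latter cannot occur.
\end{proof}

\subsection*{Sharpness}

In both examples, $M$ is Minkowski space with time coordinate $x^0$, the metric $h$ is Euclidean, and $\tau=2x^0$.

\begin{example}\label{exC2}
Let $E\subseteq[0,1]$ be a Borel set such that $E$ and its complement meet every subinterval in positive measure, and put $f(a):=1+|E\cap[0,a]|$. Let $\mu_0$ be Lebesgue measure on the unit cube, and let $\pi$ be induced by $x\mapsto x+f(x^0)\partial_0$. Its support is compact in $I^+$.

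Put $k(a):=a^2$ in case (Q) and $k(a):=-a^q$ in case (P). On $J^+$ we have $c_1(x,y)\geq k(y^0-x^0)$, with equality if $y-x$ is parallel to $\partial_0$. Let $\varphi(x):=\int_0^{x^0}k'(f(a))\,da$ on the cube. For $b\geq1$, the $x^0$-derivative of $\varphi(x)+k(b-x^0)$ has the sign of $x^0+f(x^0)-b$. Hence $\varphi$ and its $c_1$-transform form an optimal pair, and $\pi$ is optimal.

Suppose that $(\Phi,\Psi)$ is calibrated for $\pi_{s,t}$, where $0<s<t<1$, and that $\Phi$ is $C^2$ near some point of $\supp\mu_s$. The first order condition gives
\[
\partial_0\Phi(x+sf(x^0)\partial_0)=k'(f(x^0))
\]
almost everywhere, hence everywhere, in an open subset of the cube. Since $k''>0$, on some interval we have $f(a)=V(a+sf(a))$ with $V\in C^1$. The inverse of the bi-Lipschitz map $a\mapsto a+sf(a)$ is then the $C^1$ map $b\mapsto b-sV(b)$. So $f$ is $C^1$ on an interval, contrary to the choice of $E$. Thus no calibrated pair is $C^2$ on open sets of full measure.
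\end{example}

\begin{remark}
Suppose that a calibrated pair for $\pi_{s,t}$ is locally Lipschitz on open sets of full measure. Then \eqref{touch} and Lemma \ref{slope} give $\pi(I^+)=1$ in case (P), and $\pi(I^+\cup\Delta)=1$ in case (Q). The next example shows that the latter condition is not sufficient.
\end{remark}

\begin{example}\label{exstat}
Consider case (Q) in dimension two. For $k\geq2$ let $x_k:=(0,2^{-k})$ and $y_k:=x_k+v_k$, where $v_k$ is future timelike with $v_k^0=8^{-k}$ and $|v_k|_g=8^{-3k}$. Set
\[
\mu_0:=\tfrac12\delta_0+\sum_{k\geq2}2^{-k}\delta_{x_k},\qquad\mu_1:=\tfrac12\delta_0+\sum_{k\geq2}2^{-k}\delta_{y_k}.
\]
As $2^{-k-1}>2\cdot8^{-k}$, the only causal pairs in $\supp\mu_0\times\supp\mu_1$ are $(0,0)$ and the $(x_k,y_k)$. So there is exactly one causal coupling, and it is supported in $I^+\cup\Delta$. A normalized optimal pair is given on the supports by $\varphi=0$, $\psi(0)=0$ and $\psi(y_k)=c_1(x_k,y_k)$.

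Let $(\Phi,\Psi)$ be any calibrated pair for $\pi_{s,t}$. By \eqref{touch}, $\Psi$ is touched from above at $x_k+tv_k$ by a smooth function whose $x^0$-derivative there is
\[
\frac{\partial L}{\partial v^0}(v_k)=2\,(2\cdot8^{-k}-8^{-3k})(2-8^{2k})\longrightarrow-\infty.
\]
Since $x_k+tv_k\to0$, the function $\Psi$ is not Lipschitz in any neighbourhood of $0$, which is an atom of $\mu_t$.
\end{example}

\section{Appendix}

\subsection{Semiconcave functions}

A real function is locally semiconcave if, locally in charts, it becomes concave after subtracting a multiple of $|z|^2$. We use the following facts; see \cite{CS}.

Locally semiconcave functions are locally Lipschitz, and they are differentiable wherever a smooth function touches them from below. A finite-valued infimum of functions with a common semiconcavity constant is semiconcave. A function on a ball which is semiconcave and semiconvex is $C^{1,1}$. If $f$ is locally semiconvex and $\Theta(z,a)$ is smooth and nonincreasing in $a$ near the graph of $f$, then $z\mapsto\Theta(z,f(z))$ is locally semiconcave.

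\subsection{Proof of Lemma \ref{pot}}\label{proofpot}

\begin{proof}
On $\supp\mu_0\times\supp\mu_1$ the cost $c_1$ is lower semicontinuous and bounded below. An optimal coupling of finite cost is therefore concentrated on a $c_1$-cyclically monotone set $\Gamma\subseteq\supp\pi$ \cite[Theorem 6.1.4]{AGS}. For $a=(x,y)$ and $a'=(x',y')$ in $\Gamma$, put
\[
\omega(a,a'):=c_1(x,y')-c_1(x',y').
\]
The weight of a chain $a_0,\dots,a_k$ in $\Gamma$ is $\sum_i\omega(a_i,a_{i+1})$. Closed chains have nonnegative weight. By compactness, there is $R$ with $|\omega|\leq R$ wherever $\omega$ is finite.

Cover $\supp\pi$ by $N$ product sets contained in $I^+$. A chain whose ends lie in the same product can be closed by one step of finite weight, so its weight is at least $-R$. Now take any chain of finite weight. Choose a product containing its first point, cut the chain after its last visit to that product, and repeat with the remainder. This splits it into at most $N$ chains of the previous kind, joined by single steps. Its weight is thus at least $-2NR$.

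Let $f(a)\in[-2NR,0]$ be the infimum of the weights of all chains ending at $a$. Then $f(a')\leq f(a)+\omega(a,a')$, that is,
\[
f(a')+c_1(x',y')\leq f(a)+c_1(x,y').
\]
Taking $x=x'$ shows that $\varphi(x):=f(a)$ depends only on $x$. Taking $y=y'$ shows that $\psi(y):=f(a)+c_1(x,y)$ depends only on $y$. Extend $\varphi$ by $+\infty$ and $\psi$ by $-\infty$ outside the projections of $\Gamma$. The displayed inequality says that this pair is admissible, and equality holds on $\Gamma$.
\end{proof}

\subsection{Facts from Lorentzian geometry}

We use the following properties of globally hyperbolic spacetimes; see \cite{ON,Min}. The relation $J^+$ is closed. The function $d$ is finite and continuous, is positive exactly on $I^+$, and satisfies the reverse triangle inequality along causal chains. Causally related points are joined by a maximizing geodesic, and every maximizing causal curve is a reparametrized geodesic. The function $d$ is locally semiconvex on $I^+$ \cite[Proposition 3.4]{McC}.

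For compact $Q$, the set $J^+(Q)\cap J^-(Q)$ is compact and contains no future inextendible causal curve. It follows that the initial velocities of the causal geodesics $[0,1]\to M$ with endpoints in $Q$ form a compact set. Hence the minimizers with endpoints in $Q$ form a compact subset of $C([0,1],M)$ in case (P). For the same statement in case (Q) see \cite[Section 2]{M1}. The formulas for $c_t$, and the fact that minimizers realize it, are in Section 2 of \cite{M1} and of \cite{M2}.

\end{document}
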